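# Sharp bandwidth conditions for maximum conditional likelihood estimation in single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The leave-one-out conditional likelihood estimator of Bolancé, Cao and Guillen uses a bandwidth $h_1\asymp n^{-a}$ for the index and a bandwidth $h_2\asymp n^{-b}$ for the response. We determine how far its bandwidth conditions can be relaxed. We consider smooth positive densities with exponentially bounded tails, no trimming, and either a kernel of logistic type with $a<1/2$ or the Gaussian kernel with $a<1/4$. The estimator is consistent if $a+b<1$. It is efficient if $a>1/8$, $1/4<a+b<1/2$ and $3a+b<1$. Both conditions are already necessary in a normal linear model, for which we also find the exact exponent of convergence when $a\le 1/3$. The original bandwidth condition is therefore neither necessary nor sufficient.

**JEL classification:** C13, C14

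**Keywords:** Single-index model, leave-one-out likelihood, small bandwidths, lower bounds.

## 1 Introduction

In a single-index conditional distribution model, a response $Y$ depends on a $d$-dimensional vector $X$ through one linear combination:

$$f(y|\mathbf x)=f_{\theta_0}(y|\theta_0'\mathbf x).\tag{1}$$

Bolancé et al. (2018), hereinafter BCG, estimate $\theta_0$ by maximising a leave-one-out kernel likelihood with two bandwidths, following Strzalkowska-Kominiak and Cao (2013). Their Theorems 2 and 3 assert consistency and asymptotic normality under a condition A4. For $h_1\asymp n^{-a}$ and $h_2\asymp n^{-b}$, it reads

$$1/8<a<1/6,\qquad b>1/4.\tag{2}$$

We read the first part of A4 as $\sqrt n h_1^4\to0$, the form used in their Lemma 5, since the printed form contradicts $nh_1^6\to\infty$.

Other results for these likelihoods also give sufficient conditions. Delecroix et al. (2003) and Bouaziz and Lopez (2010) use trimming, a higher-order kernel and a common bandwidth. For trimmed estimators of a single-index mean, Delecroix et al. (2006) allow a bandwidth between $n^{-1/4}$ and $n^{-1/8}$. Xu et al. (2026) study efficiency under finite smoothing. We know of no necessary and sufficient conditions for the conditional likelihood estimator.

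Two effects of small bandwidths are known from other problems. For average derivative estimators, Cattaneo et al. (2013) analyse a bias due to nonlinearity, and Cattaneo et al. (2014) analyse an additional variance. Hall (1987) and Hall and Morton (1993) show how the tails affect likelihood cross-validation and kernel entropy estimates. Both effects appear below. The difficulty is to control them in the gradient of the likelihood, uniformly in the index, including the observations at which the kernel estimate is not consistent.

Here we show that the rate of the estimator is governed by

$$\rho(a,b)=\min\Big\{\frac12,\ 4a,\ 2a+2b,\ 1-a-b,\ 1-\frac{3a+b}2\Big\}.\tag{3}$$

The last four terms exceed $1/2$ on the pentagon

$$\mathcal P=\{(a,b):\ a>1/8,\ b>0,\ 1/4<a+b<1/2,\ 3a+b<1\}.$$

Under the conditions of Section 2 the estimator is efficient on $\mathcal P$, and an example shows that no other pair allowed by those conditions can be added. The pentagon contains $a=b=1/6$, the usual orders for estimating a conditional density, which (2) excludes. Conversely, (2) contains pairs for which the estimator is inconsistent.

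Section 2 states the results, Section 3 gives the example and Section 4 concludes. Proofs are in Appendix A.

## 2 The estimator

### 2.1 The conditional likelihood

As in the numerical work of BCG, the first coefficient equals one. Write $X=(X_1,Z')'$ and $\theta=(1,\beta')'$, and put $T=\theta'X$ and $V=(T,Y)$. Let $f=f_\beta$ and $f^\circ=f_\beta^\circ$ be the densities of $V$ and $T$. Define

$$m_\beta(t,y)=E(Z|T=t,Y=y),\qquad l(\beta)=E\log\{f_\beta(V)/f^\circ_\beta(T)\}.$$

Under (1), $m_{\beta_0}$ depends on $t$ alone. We call it $m_0$ and denote its derivatives by dots.

Given a random sample of size $n$, let $\hat\beta_n$ be any measurable maximiser over a set $\mathcal B$ of

$$\hat l_n(\beta)=\frac1n\sum_{i=1}^n\log\frac{\sum_{j\ne i}K\big(\frac{T_j-T_i}{h_1}\big)K\big(\frac{Y_j-Y_i}{h_2}\big)}{h_2\sum_{j\ne i}K\big(\frac{T_j-T_i}{h_1}\big)}.$$

This is estimator (8) of BCG. Let $\tilde f$ and $\tilde f^\circ$ be the convolutions of $f$ and $f^\circ$ with the rescaled kernels. We compare $\hat l_n$ with

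$$\bar l_n(\beta)=\frac1n\sum_{i=1}^n\log\frac{\tilde f(V_i)}{\tilde f^\circ(T_i)},\qquad R(\beta)=\nabla\hat l_n(\beta)-\nabla\bar l_n(\beta).$$

A density $K=e^{-\varphi}$ is of *logistic type* if $\varphi$ is even, convex and smooth, and if $\varphi(u)-|u|$ and each derivative of $\varphi$ are bounded. The logistic and hyperbolic secant kernels are examples.

### 2.2 Main results

We assume the following conditions.

**B1:** Model (1) holds, and $\beta_0$ is interior to the compact convex set $\mathcal B$.

**B2:** $W=(X,Y)$ has a smooth positive density $\pi(w)\le Ce^{-c|w|}$, and each partial derivative of $\log\pi$ is bounded by a polynomial in $|w|$.

**B3:** $\beta_0$ is the only maximiser of $l$ on $\mathcal B$. The matrix $\mathcal I=E(ss')$ is positive definite, where $s=\{Z-m_0(T)\}\,\partial_t\log(f/f^\circ)(V)$ at $\beta_0$.

**B4:** The bandwidths are deterministic, with $h_1\asymp n^{-a}$, $h_2\asymp n^{-b}$ and $a,b>0$. Either $K$ is of logistic type and $a<1/2$, or $K$ is Gaussian and $a<1/4$.

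Following Erdős et al. (2013), write $x_n\prec y_n$, or $x_n=O_\prec(y_n)$, if $P(|x_n|>n^\epsilon y_n)=O(n^{-D})$ for all $\epsilon,D>0$.

**Lemma 1.** *Under B1, B2 and B4 there is $\eta>0$ such that, simultaneously for all $\beta\in\mathcal B$,*

$$R(\beta)\prec r_n+\frac{|\beta-\beta_0|}{nh_1^2},\qquad r_n=\frac1{nh_1h_2}+\frac1{nh_1^{3/2}h_2^{1/2}}+n^{-1/2-\eta}.$$

**Theorem 1.** *Assume B1–B4 and $a+b<1$. Then $\rho>0$, and $\hat\beta_n-\beta_0=O_P(n^{-\rho+\epsilon})$ for every $\epsilon>0$. If $(a,b)\in\mathcal P$, then*

$$\sqrt n(\hat\beta_n-\beta_0)\to\mathcal N(0,\mathcal I^{-1}).\tag{4}$$

The covariance in (4) is the one given by BCG, and it is the efficiency bound (Delecroix et al., 2003). The first lower bound holds in every model satisfying our conditions.

**Theorem 2.** *Assume B1–B4, $a\ge b$ and $3a+b\ge1$, so that $K$ is of logistic type. Then $\sqrt n|\hat\beta_n-\beta_0|\to\infty$ in probability. If also $5a+b\le2$, then*

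$$\frac{\log|\hat\beta_n-\beta_0|}{\log n}\to-\rho(a,b)\quad\text{in probability}.\tag{5}$$

The other lower bounds come from biases, so we need conditions that keep these from vanishing. Put $\mu_2=\int u^2K$ and $\mathcal Lg=\partial_t(\dot m_0\,\partial_tg+\ddot m_0\,g/2)$. At $\beta_0$ define

$$\Delta_1=\frac{\mu_2^2}2\Big(\int\frac{f_{tt}\,\mathcal Lf}{f}-\int\frac{f^\circ_{tt}\,\mathcal Lf^\circ}{f^\circ}\Big),\qquad\Delta_2=\frac{\mu_2^2}2\int\frac{f_{yy}\,\mathcal Lf}{f}.$$

**B5:** For some unit vector $e$, we have $e'\Delta_1>0$, $e'\Delta_2>0$ and $\inf_te'\dot m_0(t)>0$.

**B6:** For this $e$, $\partial_t\,e'm_\beta(t,y)\ge c>0$ for all $(t,y)$ and all $\beta$ near $\beta_0$.

**Theorem 3.** *Assume B1–B5.*

*a) If $a+b<1$, then (4) holds if and only if $(a,b)\in\mathcal P$.*

*b) If $a+b<1$, then (5) holds whenever $a<b$ or $5a+b\le2$, and hence whenever $a\le1/3$.*

*c) If $a+b\ge1$ and B6 holds, then $P(|\hat\beta_n-\beta_0|\ge c)\to1$ for some $c>0$.*

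## 3 Application to the normal linear model

Let $X\sim\mathcal N(0,I_d)$ and $Y=X_1+\beta_0'Z+\varepsilon$, where $\varepsilon$ is an independent standard normal variable and $\beta_0\ne0$ is interior to $\mathcal B$. Conditions B1–B3 hold, since $l(\beta)$ equals $-\frac12\log\operatorname{Var}(Y|T)$ plus a constant and $\mathcal I=\operatorname{Var}(Z|T)$.

Put $\sigma^2=1+|\beta_0|^2$. Then $m_0(t)=\beta_0t/\sigma^2$. At $\beta_0$, the precision matrix $P$ of $V$ has $P_{11}=1+\sigma^{-2}$ and $P_{12}=-1$. Since $\int f_{tt}^2/f=2P_{11}^2$ and $\int f_{tt}f_{yy}/f=2P_{12}^2$, we obtain

$$\Delta_1=\mu_2^2(1+2\sigma^{-2})\beta_0/\sigma^2,\qquad\Delta_2=\mu_2^2\beta_0/\sigma^2.$$

Thus B5 holds with $e=\beta_0/|\beta_0|$. Condition B6 holds because $m_\beta$ is linear, with coefficients continuous in $\beta$.

In this model, under B4, the estimator is therefore consistent exactly when $a+b<1$, and efficient exactly on $\mathcal P$. Table 1 lists some cases.

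Table 1: The estimator in the normal linear model.

| $(a,b)$ | Satisfies (2) | Behaviour |
|---|---|---|
| $(1/6,1/6)$ | no | efficient |
| $(1/5,1/5)$ | no | efficient |
| $(1/7,1/3)$ | yes | efficient |
| $(1/7,1/2)$ | yes | error $n^{-5/14+o_P(1)}$ |
| $(1/7,1)$ | yes | inconsistent |
| $(1/3,1/6)$, logistic type | no | error $n^{-5/12+o_P(1)}$ |

The model meets the remaining assumptions of BCG, with the Hessian in their A7 read as negative definite. Their Theorems 2 and 3 thus need a lower bound on $h_2$. Within (2), the exact requirements in this model are $b<1-a$ and $b<1/2-a$, respectively.

## 4 Conclusions

For bandwidths as in B4, condition A4 should be replaced by

$$nh_1^8\to0,\qquad nh_1^4h_2^4\to0,\qquad nh_1^2h_2^2\to\infty,\qquad nh_1^3h_2\to\infty.$$

Under B1–B3, these conditions give efficiency without trimming or higher-order kernels, and they cannot be weakened.

We have not treated data-driven bandwidths, discrete covariates or polynomial tails, so claim costs would have to be analysed on a scale such as the logarithmic one. We have also not treated $a\ge1/2$, or $a\ge1/4$ for the Gaussian kernel. When $a\ge b$ and $5a+b>2$, the root-$n$ rate fails but the exact exponent is left open.

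## Appendix A Proofs of Theorems 1–3

### A.1 Notation and a decomposition

Put

$$A=1/h_1,\quad B=1/h_2,\quad h=\max(h_1,h_2),\quad H=\operatorname{diag}(h_1,h_2),\quad\delta=|\beta-\beta_0|,\quad\kappa=1+\delta A/B.$$

Let $\gamma=1$ for a kernel of logistic type and $\gamma=2$ for the Gaussian kernel. With $\|\cdot\|$ the $\ell_\gamma$ norm, we have $\mathcal K(u)=K(u_1)K(u_2)\asymp\exp(-\|u\|^\gamma/\gamma)$. The function $\psi=-K'/K$ is odd and nondecreasing, and $|\psi(u)|\le C|u|^{\gamma-1}$.

A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. We discard events of negligible probability. This is also valid under expectations, since the variables concerned are bounded by polynomials in $n$ and $\max_i|W_i|$.

Bounds are proved at fixed $\beta$, with uniform constants. The gradients of $\hat l_n$ and $\bar l_n$ have Lipschitz constants $O_\prec(n^C)$. A union bound over a grid of polynomial size therefore makes bounds on these gradients simultaneous in $\beta$.

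We have $f_\beta(t,y)=\int\pi(t-\beta'z,z,y)dz$. By B2, $e^{-P(|v|)}\le f_\beta(v)\le Ce^{-c|v|}$ for a polynomial $P$. Splitting the integral at $|z|=C\{1+P(|v|)\}$ shows that all conditional moments of $Z$ given $V=v$ grow at most polynomially. The same then holds for all derivatives of $\log f_\beta$ and $m=m_\beta$ in $(\beta,v)$.

Let $Q=[-\log^2n,\log^2n]^2$. We may assume that $Q$ contains every $V_i$. On $2Q$ the derivatives above are $O_\prec(1)$, and $\partial_ym\prec\delta$ because $\partial_ym_{\beta_0}=0$.

Take $L=(\log n)^{C_0}$ with $C_0$ large. In a kernel integral, the part $\|u\|>L$ is negligible even after division by $\inf_{2Q}f$. Taylor's formula then gives, on $2Q$,

$$q:=f/\tilde f=1-\frac{\mu_2}2\,\frac{h_1^2f_{tt}+h_2^2f_{yy}}f+O_\prec(h^3).\tag{6}$$

In the same way, each derivative of $q$ in $(\beta,v)$ is $O_\prec(h)$.

For $j\ne i$ define

$$U_{ij}=H^{-1}(V_j-V_i),\quad K_{ij}=\mathcal K(U_{ij}),\quad S_i=\sum_{j\ne i}K_{ij},\quad p_{ij}=K_{ij}/S_i,\quad\psi_{ij}=\psi(U_{ij,1}).$$

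Let $\lambda(v)=E(S_i|V_i=v)=(n-1)h_1h_2\tilde f(v)$ and $\lambda_i=\lambda(V_i)$. Outside $Q/2$, $\lambda$ is negligible. For $v=(t,y)$ and $v^*=(t^*,y^*)$, define the symmetric function

$$w(v,v^*)=A\,\psi\{A(t^*-t)\}\,\{m(v^*)-m(v)\}.$$

Put $w_{ij}=w(V_i,V_j)$ and $w_i=\sum_jp_{ij}w_{ij}$. When both arguments lie in $2Q$,

$$w(v,v+Hu)\prec|\psi(u_1)|\,\{|u_1|+\delta(A/B)|u_2|\}.\tag{7}$$

Integration by parts gives

$$A\int\mathcal K(u)\psi(u_1)g(v+Hu)du=\int\mathcal K(u)\,\partial_tg(v+Hu)du.\tag{8}$$

Taking $g=\{m-m(v)\}f$, we obtain

$$\bar w(v):=\frac1{\tilde f(v)}\int\mathcal K(u)w(v,v+Hu)f(v+Hu)du=\partial_tm(v)+O_\prec(h).\tag{9}$$

Write $\bar w_i=\bar w(V_i)$ and $\xi_i=Z_i-m(V_i)$. Differentiation in $\beta$ yields

$$\nabla\log S_i=-A\sum_jp_{ij}\psi_{ij}(Z_j-Z_i),\qquad\nabla\log\tilde f(V_i)=\xi_i\,\partial_t\log\tilde f(V_i)-\bar w_i.$$

Collecting the coefficient of each $\xi_k$ gives the exact decomposition

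$$R=(N-J)-(N^\circ-J^\circ),\qquad N=\frac1n\sum_kc_k\xi_k,\qquad J=\frac1n\sum_i(w_i-\bar w_i),\tag{10}$$

where

$$c_k=A\sum_j(p_{kj}+p_{jk})\psi_{kj}-\partial_t\log\tilde f(V_k).$$

A circle denotes the same construction with the $y$ coordinate deleted. Lemmas 2–5 hold for that construction, with the same proofs and with $B=\kappa=1$.

### A.2 Upper bounds

Fix an arbitrarily small $\epsilon>0$. Call $v$ *dense* if $\lambda(v)\ge n^\epsilon$ and *sparse* otherwise. Call it *isolated* if $\lambda(v)<n^{-\epsilon}$. Put $D_i=\min_{j\ne i}\|U_{ij}\|$ and

$$\nu_k(g)=\sum_{j\ne k}\big[g(U_{kj})-E\{g(U_{kj})|V_k\}\big].$$

**Lemma 2.**

*a) For every configuration and every $k$, $\sum_ip_{ik}\le C\log n$.*

*b) $\sum_i(1+\lambda_i)^{-1}\prec AB$. There are $O_\prec(n^\epsilon AB)$ sparse observations and $O_\prec(n^{-\epsilon}AB)$ isolated ones.*

*c) If $|g(u)|\le Ce^{-c\|u\|}$, then $\nu_k(g)\prec(1+\lambda_k)^{1/2}$. Here $g$ may depend on $V_k$.*

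*d) $p_{ij}$ is negligible if $\|U_{ij}\|>D_i+L/4$. If $V_k$ is dense and $\|U_{kj}\|>L$, both $p_{kj}$ and $p_{jk}$ are negligible.*

*e) Summing over those $i$ with $D_i\ge1$,*

$$\sum(D_i\wedge A)(D_i\wedge B)\prec AB,\qquad\sum(D_i\wedge A)^2\prec A(A+B).$$

*Proof.* Distances refer to the rescaled points $H^{-1}V_i$.

a) We use the cone argument of Stone (1977). Cover the unit sphere by finitely many sets of diameter at most one. If $x$ and $y$ lie in one of the resulting cones and $\|y\|\le\|x\|$, then $\|x-y\|\le\|x\|$. Place the apex at observation $k$. If $i$ is the $r$-th closest observation in its cone, then $r$ observations lie within $\|U_{ik}\|$ of $i$. Hence $p_{ik}\le C/r$. Sum over $r$ and over the cones.

b) We have $n\int_Qf/\lambda\prec AB$ and $n\int_{Q\cap\{\lambda<x\}}f\prec xAB$. Apply Bernstein's inequality.

c) Given $V_k$, the summands are independent and bounded, with total variance $O_\prec(1+\lambda_k)$. Apply Bernstein's inequality again.

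d) The first claim follows from $p_{ij}\le C\exp\{-(\|U_{ij}\|^\gamma-D_i^\gamma)/\gamma\}$. Outside a negligible event, each unit grid square meeting $\{\lambda\ge n^\epsilon/2\}$ contains two observations. Thus $D_k\le2$ for dense $V_k$. Now use the square containing the point at distance $L/2$ from $k$ on the segment towards $j$. It gives $D_j\le\|U_{kj}\|-L/2+2$, and the second claim follows from the first.

e) The open balls of radii $D_i/2$ are disjoint, so $\#\{i:D_i\ge r\}\prec(1+A/r)(1+B/r)$. For the first bound, sum over dyadic $r\ge1$ and use $(r\wedge A)(1+A/r)\le2A$ and its analogue for $B$. For the second, sum $(r+A)(r+B)$ over dyadic $r\le A$. ⊠

If $V_k$ is dense and $\|U_{kj}\|\le L$, part c) gives

$$\lambda_j=\lambda_k\{1+O_\prec(h)\},\qquad S_j=\lambda_j\{1+O_\prec(\lambda_k^{-1/2})\}.\tag{11}$$

By part d), apart from pairs with negligible $p_{ij}$,

$$|U_{ij,1}|\prec1+D_i\wedge A,\qquad|U_{ij,2}|\prec1+D_i\wedge B.\tag{12}$$

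**Lemma 3.** *Let $F$ and $F^{(k)}$ be polynomially bounded functions of $V_1,\dots,V_n$, where $F^{(k)}$ does not involve $V_k$. Suppose that $F-F^{(k)}\prec g_n(V_k)$, with $0\le g_n\le n^C$, and that $\sum_kg_n(V_k)^2\prec x_n^2$ for a deterministic $x_n\ge1$. Then $F-EF\prec x_n$.*

*Proof.* Let $E_k$ denote expectation given $V_1,\dots,V_k$. The martingale differences of $F$ are

$$(E_k-E_{k-1})(F-F^{(k)})=O_\prec\{g_n(V_k)+Eg_n(V)\},$$

up to terms with negligible moments. Their squares sum to $O_\prec(x_n^2)$. Apply Burkholder's inequality with an arbitrarily high moment. ⊠

**Lemma 4.** *We have $\sum_kc_k^2\prec nh^2+A^3B+(\gamma-1)A^4$. Moreover, $(nN)^2$ satisfies the same bound in each coordinate.*

*Proof.* Let $V_k$ be dense. By (8) and Lemma 2c),

$$\sum_jp_{kj}\psi_{kj}=h_1\partial_t\log\tilde f(V_k)+O_\prec(\lambda_k^{-1/2}).$$

By Lemma 2d) and (11),

$$\sum_jp_{jk}\psi_{kj}=\sum_{\|U_{kj}\|\le L}\frac{K_{kj}\psi_{kj}}{\lambda_j}+O_\prec(\lambda_k^{-1/2}).$$

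The last sum has conditional mean $\int_{\|u\|\le L}\mathcal K(u)\psi(u_1)q(V_k+Hu)du$. This is $O_\prec(h_1h)$, because $\psi$ is odd and $\partial_tq\prec h$. Its fluctuation is $O_\prec(\lambda_k^{-1/2})$. Hence $c_k\prec h+A\lambda_k^{-1/2}$. By Lemma 2b), dense observations contribute $O_\prec(nh^2+A^3B)$.

For every $k$, the Cauchy–Schwarz inequality and Lemma 2a) give

$$\Big\{\sum_j(p_{kj}+p_{jk})\psi_{kj}\Big\}^2\le C\log n\sum_j(p_{kj}+p_{jk})\psi_{kj}^2.\tag{13}$$

Sum this over sparse $V_k$. If $\gamma=1$, then $\psi$ is bounded and the total is $O_\prec(n^\epsilon AB)$. If $\gamma=2$, then (12) and Lemma 2e) add $O_\prec\{A(A+B)\}$. Since $\epsilon$ is arbitrary, the first claim follows.

Given all the $V_i$, the $\xi_k$ are independent and centred, and each of their moments is $O_\prec(1)$. The Marcinkiewicz–Zygmund inequality gives $nN\prec(\sum_kc_k^2)^{1/2}$. ⊠

**Lemma 5.** *Let $F$ be the sum of $w_i-\bar w_i$ over the observations that are not isolated. Then*

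$$F-EF\prec\sqrt n\,h+n^{5\epsilon}\kappa\sqrt{AB},\qquad nJ\prec\sqrt n\,h+\kappa AB+(\gamma-1)A^2.$$

*Proof.* Let $\chi_i$ indicate that $V_i$ is not isolated. A superscript $(k)$ denotes deletion of observation $k$, with the functions $\lambda$ and $\bar w$ unchanged. Then

$$F-F^{(k)}=\chi_k(w_k-\bar w_k)+\sum_{i\ne k}\chi_ip_{ik}(w_{ik}-w_i^{(k)}).$$

Every observation with $\chi_i=1$ has two others within rescaled distance $n^{2\epsilon}$. Its weights beyond distance $2n^{2\epsilon}$ are therefore negligible, also after one deletion. By (7) and Lemma 2a), both $\chi_iw_i$ and $F-F^{(k)}$ are $O_\prec(\kappa n^{4\epsilon})$.

If $V_k$ is dense, only indices with $\|U_{ik}\|\le L$ matter. Lemma 2c) shows that $w_k-\bar w_k$ and $w_i^{(k)}-\bar w_i$ are $O_\prec(\kappa\lambda_k^{-1/2})$. Using (11) and Lemma 2c) once more, with $v=V_k$,

$$F-F^{(k)}=\int_{\|u\|\le L}\mathcal K(u)\{w(v,v+Hu)-\bar w(v+Hu)\}\,q(v+Hu)\,du+O_\prec(\kappa\lambda_k^{-1/2}).$$

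By (8) and (9), each of the two parts of the integral equals $\partial_tm(v)+O_\prec(h)$. Their difference is $O_\prec(h)$. Lemma 3 now applies with $g_n=h+\kappa n^{5\epsilon}(1+\lambda)^{-1/2}$, and this proves the first claim.

For the mean, condition on $V_1=v$ with $v$ dense. The sum $G=\sum_jK_{1j}(w_{1j}-\bar w_1)$ is centred and is $O_\prec(\kappa\sqrt\lambda)$. Also $S_1-\lambda\prec\sqrt\lambda$. Expanding $w_1-\bar w_1=G/S_1$ gives

$$E(w_1-\bar w_1|V_1=v)=-\frac{n-1}{\lambda^2}E\{K_{12}^2(w_{12}-\bar w_1)|V_1=v\}+O_\prec(\kappa\lambda^{-3/2}).\tag{14}$$

This is $O_\prec(\kappa/\lambda)$, so dense points contribute $O_\prec(\kappa AB)$ to $EF$. The remaining points contribute $O_\prec(n^{5\epsilon}\kappa AB)$.

Finally, (7), (12) and Lemma 2e) bound the contribution of isolated observations to $nJ$ by

$$\kappa AB+\sum_{D_i\ge1}(D_i\wedge A)^{\gamma-1}\{D_i\wedge A+\delta(A/B)(D_i\wedge B)\}\prec\kappa AB+(\gamma-1)A^2.$$

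Since $\epsilon$ is arbitrary, the second claim follows. ⊠

**Proof of Lemma 1.** Combine (10) with Lemmas 4 and 5, noting that $\kappa AB=AB+\delta A^2$. By B4, both $h/\sqrt n$ and $(\gamma-1)A^2/n$ are $O(n^{-1/2-\eta})$ for some $\eta>0$. ⊠

**Proof of Theorem 1.** The bounds on $q$ and the uniform law of large numbers show that $\bar l_n$ and its first two derivatives converge uniformly in probability to those of $l$. The conditional densities $f_\beta/f_\beta^\circ$ form a smooth parametric family which is correct at $\beta_0$ and has score $s$ there. Hence $\nabla^2l(\beta_0)=-\mathcal I$.

We next expand $\nabla\bar l_n(\beta_0)$. Its summands are

$$\xi_i\,\partial_t\log(\tilde f/\tilde f^\circ)(V_i)-(\bar w_i-\bar w_i^\circ).$$

For $V_i\in Q$, they differ from $s_i$ by $O_\prec(h)(1+|\xi_i|)$, and the first term is conditionally centred. It remains to find the mean of the second term. Put

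$$\mathcal C(v)=\int\mathcal K(u)\{m_0(t+h_1u_1)-m_0(t)\}f(v+Hu)du.$$

By (8), $\bar w=\dot m_0+\partial_t\mathcal C/\tilde f$. Taylor's formula and the symmetry of $K$ give $\partial_t\mathcal C=\mu_2h_1^2\mathcal Lf+O_\prec(h_1^2hf)$ on $Q$. The integral $\int_Q\partial_t\mathcal C$ is a negligible boundary term. Thus, up to a negligible error,

$$\int_Q(\bar w-\dot m_0)f=\int_Q(q-1)\,\partial_t\mathcal C.$$

Insert (6) and subtract the marginal version. This gives

$$\nabla\bar l_n(\beta_0)=\frac1n\sum_is_i+h_1^4\Delta_1+h_1^2h_2^2\Delta_2+o_P(n^{-1/2}+h_1^2h^2).\tag{15}$$

If $a+b<1$, then $3a+b<2$, and Lemma 1 gives $\sup_{\mathcal B}|R|=o_P(1)$. Hence $\hat l_n(\beta)-\hat l_n(\beta_0)$ converges uniformly to $l(\beta)-l(\beta_0)$. Consistency follows from B3. The first-order condition and Lemma 1 then yield

$$\{\mathcal I+o_P(1)\}(\hat\beta_n-\beta_0)=\nabla\bar l_n(\beta_0)+O_\prec(r_n),\tag{16}$$

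where the term $\delta A^2/n$ has been absorbed on the left. Both assertions follow from (15) and (16). ⊠

### A.3 Lower bounds

Put $\Lambda=nh_1h_2$.

**Proof of Theorem 2.** Let $r=A^{3/2}B^{1/2}/n$. The hypotheses imply that $r\asymp n^{-\rho}\gtrsim n^{-1/2}$, that $h_1\lesssim\Lambda^{-1/2}$, and that $\Lambda$ grows as a power of $n$. We show that the gradient at $\beta_0$ is much larger than $r$, and then bound how quickly it can change.

*Step 1.* Work at $\beta_0$. Fix $M$ and let $V_k\in Q_M=[-1,1]\times[-M,M]$, so that $\lambda_k\asymp\Lambda$. Put $g=-\partial_1\mathcal K$ and $\Gamma=2g-g*\mathcal K$. The Fourier transform $\hat g(2-\hat{\mathcal K})$ shows that $\Gamma\ne0$. We claim that, for some $\eta>0$,

$$h_1c_k=\nu_k(\Gamma)/\lambda_k+O_\prec(n^{-\eta}\Lambda^{-1/2}).\tag{17}$$

The calculations in Lemma 4 show that each of

$$\sum_jp_{kj}\psi_{kj}-h_1\partial_t\log\tilde f(V_k)\qquad\text{and}\qquad\sum_{\|U_{kj}\|\le L}g(U_{kj})/\lambda_j$$

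equals $\nu_k(g)/\lambda_k$ to this accuracy. Replacing $\lambda_j$ by $S_j$ in the second sum subtracts, to the same accuracy,

$$\lambda_k^{-2}\sum_{\|U_{kj}\|\le L}g(U_{kj})(S_j-\lambda_j).$$

Here $S_j-\lambda_j=\zeta(U_{kj})+O(1)$, where $\zeta(u)=\nu_k\{\mathcal K(\cdot-u)\}$. By Lemma 2c) and a grid argument, $\zeta$ and its gradient are $O_\prec(\sqrt\Lambda)$ uniformly on $\|u\|\le L$.

Divide this region into squares of side $n^{-\eta}$, with $\eta$ small. Each contains $\lambda_kn^{-2\eta}\{1+O_\prec(n^{-\eta})\}$ of the $U_{kj}$. The last display is therefore $\lambda_k^{-1}\int g\zeta=\nu_k(g*\mathcal K)/\lambda_k$, within the error allowed. This proves (17).

*Step 2.* The statistic $\sum_{V_k\in Q_M}\nu_k(\Gamma)^2/\lambda_k^2$ has mean $\{4M\int\Gamma^2+o(1)\}AB$. Deleting one observation, with the centring constants unchanged, alters it by $O_\prec(\Lambda^{-1/2})$. By Lemma 3 its fluctuation is $O_\prec(\sqrt{AB})$. Hence

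$$\sum_{V_k\in Q_M}c_k^2=\Big\{4M\int\Gamma^2+o_P(1)\Big\}A^3B.$$

At $\beta_0$ we have $\xi_k=\xi_k^\circ$. Given all the $V_i$, the vector $n\nabla\hat l_n(\beta_0)$ is thus a constant plus $\sum_k(c_k+z_k)\xi_k$, where

$$z_k=\partial_t\log(\tilde f/\tilde f^\circ)(V_k)-c_k^\circ.$$

Lemma 4 and the law of large numbers give $\sum_kz_k^2=O_P(A^3B)$, and this bound does not involve $M$.

Consider the first coordinate of the sum over $V_k\in Q_M$. Its conditional variance is at least $\{cM-O_P(1)\}A^3B$, because the conditional variance of that coordinate of $Z$ is bounded below for $|T|\le1$. Its coefficients are $O_\prec(\sqrt{A^3B/n})$, and the conditional third moments of the $\xi_k$ are bounded. The Berry–Esseen theorem therefore applies conditionally. The remaining terms are conditionally independent of this sum. Letting $n\to\infty$ and then $M\to\infty$, we obtain

$$|\nabla\hat l_n(\beta_0)|/r\to\infty\quad\text{in probability}.\tag{18}$$

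*Step 3.* Lemma 1 gives $R\prec r$ on $\delta\le2h_1$. All derivatives of $\varphi$ are bounded, so derivatives of $R$ of any fixed order $\ell$ are $O_\prec(A^{\ell+1})$. Taylor's formula at $\ell$ collinear points with spacing $x=h_1n^{-\epsilon}$ gives, on $\delta\le h_1$,

$$\nabla R\prec r/x+x^{\ell-1}A^{\ell+1}.$$

Since $\epsilon$ is arbitrary and $\ell$ can be taken large, $\nabla R\prec Ar$ there.

If $|\hat\beta_n-\beta_0|\le h_1$, the first-order condition now implies

$$|\nabla\hat l_n(\beta_0)|\le\{O_P(1)+n^\epsilon Ar\}\,|\hat\beta_n-\beta_0|.$$

With (18), this shows that $|\hat\beta_n-\beta_0|/\min(r,h_1n^{-\epsilon})\to\infty$ in probability. The first assertion follows because $a<1/2$. If $5a+b\le2$, then $r\lesssim h_1$, and Theorem 1 completes the proof of (5). ⊠

The next lemma shows that the bias caused by the logarithm has a definite sign, and that the tails cannot cancel it.

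**Lemma 6.** *Let $a<b$ and $1/2\le a+b\le1$. Suppose that $\alpha=\partial_t\,e'm_\beta\ge c>0$ on $2Q$ for all $\beta$ in a ball $\mathcal N_n\subset\mathcal B$. With probability tending to one,*

$$e'R\le-M_nAB/n\quad\text{throughout }\mathcal N_n.$$

*Here $M_n\to\infty$ if $a+b<1$, and $M_n$ is a positive constant if $a+b=1$.*

*Proof.* Put $\eta=\min(a,b-a)$ and take $\epsilon<\eta/100$. If $a+b<1$, also take $\epsilon<1-a-b$. By Lemmas 4 and 5, each of $nN$, $nN^\circ$, $nJ^\circ$ and $F-EF$ is smaller than $AB$ by a power of $n$. It remains to bound from below the contribution of isolated observations and $e'EF$.

*Isolated observations.* Split $m(V_j)-m(V_i)$ into an increment in $t$ and an increment in $y$. The first contributes nonnegatively to $e'w_{ij}$. By (12) and Lemma 2e), the second contributes $O_\prec(A^2)$ in total. The terms $\bar w_i$ contribute $O_\prec(n^{-\epsilon}AB)$. The whole contribution is therefore at least $-o(AB)$.

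For the other points, Taylor's formula and (9) give, for $\|u\|\le4n^{2\epsilon}$,

$$e'\{w(v,v+Hu)-\bar w(v)\}=\alpha(v)\{u_1\psi(u_1)-1\}+O_\prec(n^{6\epsilon-\eta}).\tag{19}$$

*Dense points.* We have $\int K^2(u)u\psi(u)du=\frac12\int K^2$. So (14) and (19) give, uniformly,

$$E\{e'(w_1-\bar w_1)|V_1=v\}=\Big\{\frac{\alpha(v)}2\Big(\int K^2\Big)^2+o(1)\Big\}\frac1{\lambda(v)}.$$

Their contribution to $e'EF$ is at least $cAB$ times the area of the dense set. If $a+b<1$, this area tends to infinity.

*Sparse points that are not isolated.* Given $V_1=v$, let $S^*=\sum_{j\ge3}K_{1j}$ and $\Phi(x)=E(x+S^*)^{-1}$. Exchangeability gives

$$E\Big\{\sum_jp_{1j}\,g(U_{1j})\Big|V_1=v\Big\}=(n-1)h_1h_2\int g(u)\,\mathcal K(u)\,\Phi\{\mathcal K(u)\}f(v+Hu)\,du.\tag{20}$$

As in Lemma 5, only the square $|u_1|,|u_2|\le x_0=2n^{2\epsilon}$ matters. Up to $O_\prec(n^{6\epsilon-\eta})$, the conditional mean of $e'(w_1-\bar w_1)$ is

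$$\alpha(v)\lambda(v)\int_{[-x_0,x_0]^2}\{u_1\psi(u_1)-1\}\,\mathcal K(u)\,\Phi\{\mathcal K(u)\}\,du.$$

Choose $u_*>0$ with $u_*\psi(u_*)=1$, and replace $\Phi\{\mathcal K(u)\}$ by

$$\Phi\{K(u_1)K(u_2)\}-\Phi\{K(u_*)K(u_2)\}.$$

The change is negligible, because $x\Phi(x)\le1$ and $\int_{-x_0}^{x_0}(u\psi-1)K=-2x_0K(x_0)$. The new integrand is nonnegative, since both factors that can change sign do so at $|u_1|=u_*$. These points therefore contribute at least $-O_\prec(n^{7\epsilon-\eta}AB)$.

This proves the lemma when $a+b<1$. If $a+b=1$, there are no dense points. For $v$ in a fixed square, $\lambda(v)\asymp1$ and $ES^*=O(1)$. Hence $\Phi(x)-\Phi(x')\ge c(x'-x)$ for $0<x<x'\le\mathcal K(0)$. The nonnegative integral is then bounded away from zero on that square, and $e'EF\ge cn\asymp AB$. ⊠

**Proof of Theorem 3.** For a) and b) there are three cases.

1. The last two terms in (3) both exceed $\rho$. Then (15) and (16) apply with remainder $o_P(n^{-\rho})$. By B5, the bias has exact order $n^{-\min(4a,2a+2b)}$. This gives (5). It also shows that (4) holds exactly when $\min(4a,2a+2b)>1/2$.

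2. We have $\rho=1-(3a+b)/2$. Then $a\ge b$ and $3a+b\ge1$, so Theorem 2 applies.

3. We have $\rho=1-a-b$ and $a<b$. By Theorem 1, $\hat\beta_n$ lies in $\mathcal N_n=\{\delta\le n^{-\rho/2}\}$ with probability tending to one. On this ball $\alpha=e'\dot m_0+O_\prec(\delta)$, so B5 allows us to use Lemma 6. The first-order condition and (15) give
$$M_nAB/n\le|\nabla\bar l_n(\hat\beta_n)|=O_P(|\hat\beta_n-\beta_0|+n^{-\rho}).$$
Thus $n^\rho|\hat\beta_n-\beta_0|\to\infty$ in probability. Hence (4) fails, and Theorem 1 gives (5).

For c), note that $b>a$ by B4. If $a+b=1$, Lemma 6 and B6 give $e'R\le-c$ on a fixed ball around $\beta_0$. On a smaller ball, $|\nabla\bar l_n|<c/2$ with probability tending to one. That ball contains no stationary point of $\hat l_n$.

Now let $a+b>1$, so that $\Lambda\to0$. Work on a ball where B6 holds, and put

$$\Psi=\frac1n\sum_{i,j}p_{ij}U_{ij,1}\psi_{ij}\ge0.$$

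Splitting increments as in Lemma 6 gives $n^{-1}\sum_ie'w_i\ge c\Psi-O_\prec(A^2/n)$. By (13) and $\psi(u)^2\le C\{1+u\psi(u)\}$, the part of $n^{-1}\sum_i\nabla\log S_i$ that is linear in the $\xi_k$ is $O_\prec\{An^{-1/2}(1+\Psi)^{1/2}\}$. The marginal part of $\nabla\hat l_n$ is uniformly $O_P(1)$, by the marginal versions of Lemmas 4 and 5. Since $a<1/2$,

$$e'\nabla\hat l_n\le-c\Psi/2+O_P(1).$$

It suffices to show that $\Psi$ exceeds any fixed constant outside a negligible event.

Fix $M$ and put $\omega=n^{-1}\sum_{i,j}p_{ij}1\{|U_{ij,1}|\le M\}$. Then $\Psi\ge M\psi(M)(1-\omega)$. By Lemma 2a), changing one observation changes $n\omega$ by $O(\log n)$. McDiarmid's inequality gives $\omega-E\omega\prec n^{-1/2}$. We finish by proving that $E\omega\to0$, uniformly in $\beta$.

By tightness, we may condition on $V_1=v$ in a fixed compact set. Take $M'>M$, and choose $x_1$ so that $K(0)K(u)\le K(M')K(u/2)$ for $|u|\ge x_1$. Apply (20) to the strip $|u_1|\le M$, divided into three parts.

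- The part $|u_2|\le x_1$ contributes $O(\Lambda)$, which tends to zero.
- The part $|u_2|>B$ contributes $o(1)$, because $D_1\le A+B/4\le B/2$ with probability tending to one.
- On the remaining part, use that $x\Phi(x)$ is increasing, and substitute $u_2/2$ for $u_2$. The density $f(v+Hu)$ is bounded above and below on $|u_1|\le M'$, $|u_2|\le B$. The contribution is therefore at most $CM/M'$ times the mass that (20) gives to this rectangle. That mass is at most one, and $C$ does not depend on $M'$.

Letting $n\to\infty$ and then $M'\to\infty$ gives $E\omega\to0$. Since $M\psi(M)\to\infty$ as $M\to\infty$, the ball contains no stationary point of $\hat l_n$, with probability tending to one. ⊠
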